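# Smoothed Boosting Run Forever: An Exact Solution on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract** MSmoothBoost (Jin and Zhang 2007) replaces the exponential loss of AdaBoost.OC with a bounded loss governed by a smoothing parameter $\lambda$. If the algorithm is never stopped, which training labels does it fit, and which does it give up? We answer this question exactly for two classes and decision stumps on the line. For every sample, the limit classifier is given by a simple counting rule. Under label noise of rate $\eta$, exactly one parameter in $(0,1)$ makes this classifier consistent for all targets, namely $\lambda=\sqrt{\eta/(1-\eta)}$. Every smaller value overfits every target, and every larger value underfits some target. At the critical value, the excess risk for piecewise constant targets and $m$ examples is of exact order $m^{-(3-\sqrt5)/4}$. For $k$ classes, random output codes and small $\lambda$, we locate the overfitting threshold at $\lambda^2=\eta/((k-1)(1-\eta))$.

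**Keywords** Boosting · Smoothing · Label noise · Consistency · Multi-class learning

## 1 Introduction

AdaBoost and its output-code extension AdaBoost.OC (Schapire 1997) keep raising the weight of a misclassified example until it is fitted. With a rich enough base learner, they eventually fit every wrong label. The usual remedies are to stop early or to penalize the combination weights.

Jin and Zhang (2007) proposed a different remedy. Their algorithm, MSmoothBoost, keeps the step rule of AdaBoost.OC but lowers the weight of an example once it is badly misclassified. They report that the algorithm resists label noise. They also prove a product bound on its training error, which they read as exponential decay whenever the base classifiers beat random guessing.

These two properties conflict in the long run, since an algorithm whose training error vanishes has fitted all the noise. The factors in the product bound depend on the run and can approach 1, so the bound does not settle the conflict. We therefore ask: *which labels does MSmoothBoost fit when it is run forever, and is there a smoothing parameter for which they are the right ones?*

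The loss is not convex, the steps are not small, and the scores diverge, so one might expect the answer to depend on the whole trajectory. We show that for two classes and decision stumps on the line it can be read directly from the labels. Roughly, a group of labels is given up when it is outnumbered by a factor $\lambda^{-2}$ from both sides.

This exact solution turns the test error into a question about random walks. It yields a unique consistent value of $\lambda$ and the exact order of the learning curve at that value. A separate argument finds the corresponding overfitting threshold for any number of classes. All our results on test error are one-dimensional.

Sect. 2 discusses earlier work. Sect. 3 states the results, Sect. 4 illustrates them, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Related Work

The closest earlier work is that of Jiang (2000), who used an exactly solvable one-dimensional setting to show that AdaBoost, run forever, behaves like the nearest neighbor rule and is inconsistent. This is the case $\lambda=0$ of our problem. Consistency was later obtained by early stopping (Jiang 2004; Zhang and Yu 2005; Bartlett and Traskin 2007) and by regularization (Lugosi and Vayatis 2004). Mease and Wyner (2008) and Bickel and Ritov (2008) debated whether such measures are needed in practice.

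A second line of work studies the limit of boosting. With small steps and losses of exponential type, boosting approaches the maximum margin on separable data (Rosset et al. 2004; Telgarsky 2013). With full steps, the weights of AdaBoost can cycle (Rudin et al. 2004) or fail to approach any cycle (Wang 2026). In these results every label is fitted. For a bounded loss, the set of fitted labels is itself the unknown.

A third line concerns noise. Long and Servedio (2010) showed that random label noise defeats convex potential boosters. Non-convex potentials had been proposed by Mason et al. (2000) and Freund (2001). Kalai and Servedio (2005) and Diakonikolas et al. (2021) designed boosters with guarantees for black-box weak learners under noise. These guarantees concern specially constructed classifiers and finitely many iterations.

Two of our ingredients have antecedents in other fields. The blocks of Sect. 3.1 are a two-sign relative of the maximal scoring subsequences of Ruzzo and Tompa (1999). The number $(3-\sqrt5)/2$ is a persistence exponent of Sinai's walk. It was predicted by Le Doussal et al. (1999), proved for Brownian environments by Cheliotis (2005), and obtained for additive functionals of the walk by Devulder (2016). We need a discrete version with control of the starting configuration, and we give a short martingale proof of it.

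## 3 The Limit of Smoothed Boosting

Let $(x_1,y_1),\dots,(x_m,y_m)$ be the training examples, with labels in a set $\mathcal Y$ of $k$ classes. Throughout, $0<\lambda<1$. MSmoothBoost maintains scores $\Phi(y,x)$, initially zero, and predicts $H(x)=\arg\max_y\Phi(y,x)$. Define

$$r_i=\sum_{y\ne y_i}e^{\Phi(y,x_i)-\Phi(y_i,x_i)},\qquad \sigma_i=\frac{\lambda r_i}{1+\lambda r_i},\qquad L=\sum_{i=1}^m\sigma_i .$$

Up to a constant factor, $L$ is the loss of Jin and Zhang. Their unnormalized weights are

$$w(i,y)=\frac{e^{\Phi(y,x_i)-\Phi(y_i,x_i)}}{(1+\lambda r_i)^2}\quad(y\ne y_i),\qquad Z=\sum_i\sum_{y\ne y_i}w(i,y).$$

Each iteration consists of four steps.

1. Draw a coding function $f:\mathcal Y\to\{-1,+1\}$ uniformly from the non-constant ones.
2. Let $D(i)=\frac1{ZU}\sum_{y:f(y)\ne f(y_i)}w(i,y)$, where $U$ makes $D$ sum to 1.
3. Train a binary classifier $h$ on the labels $f(y_i)$ with weights $D$. Let $\epsilon$ be its weighted error and $\gamma=1-2\epsilon$ its edge.
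4. Add $\alpha f(y)h(x)$ to $\Phi(y,x)$, where $\alpha=\frac14\ln\frac{1-\epsilon}{\epsilon}$.

A subscript $t$ denotes the iteration. We first show that the algorithm reaches a final decision on every example.

**Theorem 1** *Suppose that $\gamma_0\le\gamma_t<1$ for all $t$, where $\gamma_0>0$. Then $L_t$ is non-increasing, and with probability one each $\sigma_i$ converges to 0 or to 1. In particular, the number of training errors is eventually equal to $\lim_t L_t$. For $k=2$ this holds in every run.*

The theorem holds for any base learner, but it does not say which examples are given up. Its proof is in Appendix 1.

### 3.1 An Exact Solution for Decision Stumps

From now on the instances are real numbers $x_1<\dots<x_m$. The base learner returns a decision stump of least weighted error, with ties broken arbitrarily. Both orientations and both constant classifiers are allowed. Thresholds lie midway between consecutive instances, so $H$ classifies a test point as it classifies the nearest training instance.

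Two stumps that differ only at $x_i$ have edges that differ by $2D(i)$. Hence the best edge is at least $1/m$, and Theorem 1 applies unless a stump has error zero. In that case we stop, and for $k=2$ we output that stump.

Let $\mathcal Y=\{-1,+1\}$, and put

$$\theta=\lambda^{-2}>1.$$

Extend the labels to all integers by $y_{i+m}=-y_i$. This convention handles the two ends of the sample. A *window* is a non-empty set of consecutive indices $(a,b]=\{a+1,\dots,b\}$. We write $n_+$ and $n_-$ for the numbers of positive and negative labels in a window.

A window is a *positive block* if $n_+\ge\theta n_-$ in each of its prefixes and each of its suffixes. It is a *negative block* if $n_-\ge\theta n_+$ in each of them. Every single index is a block.

**Theorem 2** *Let $k=2$. For every sample and every index $i$, one block containing $i$ contains all other blocks containing $i$. This maximal block has length at most $m$, and $H_t(x_i)$ equals its sign for all large $t$. No selected stump ever changes sign inside a block.*

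Thus the limit classifier does not depend on the tie-breaking, and it can be computed without running the algorithm. The proof is in Appendix 2. Its main step shows that a threshold used even once becomes a decision boundary of the limit classifier.

### 3.2 Bounds for Test Errors

Let the instances be independent and uniform on $[0,1]$, and let $y^*:[0,1]\to\mathcal Y$ be a measurable target. Independently for each example, the label is the true class $y^*(x)$ with probability $1-\eta$, and a uniformly random other class otherwise. We assume that

$$\rho=\frac{\eta}{(k-1)(1-\eta)}$$

lies in $(0,1)$. We measure the algorithm, run forever, by

$$\mathcal E_m=\mathbb E\Big[\limsup_{t\to\infty}\Pr_x[H_t(x)\ne y^*(x)]\Big].$$

The excess risk over the Bayes classifier is $(1-\eta)(1-\rho)\mathcal E_m$.

**Theorem 3** *Let $k=2$.*

*(a) If $\lambda^2<\rho$, then $\mathcal E_m\ge\eta-\lambda^2(1-\eta)>0$ for every target and every $m$.*

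*(b) If $\lambda^2=\rho$, then $\mathcal E_m\to0$ for every target.*

*(c) If $\lambda^2>\rho$, let $\kappa=(\lambda^2-\rho)/(1-\lambda^2\rho)$. Then $\mathcal E_m=O(1/m)$ for every piecewise constant target whose intervals are all longer than $\kappa$. However, $\mathcal E_m\to\kappa/3$ for the target that is negative exactly on the central interval of length $\kappa/3$.*

Smoothing can therefore replace early stopping for all targets at once, but only at $\lambda=\sqrt\rho$. Below this value a constant fraction of the noise is learned. Above it, the algorithm has a finite resolution of order $\kappa$. The next theorem determines the learning curve at the critical value.

**Theorem 4** *Let $k=2$, $\lambda^2=\rho$ and $\beta=(3-\sqrt5)/2$. There is $c>0$ such that $\mathcal E_m\ge c\,m^{-\beta/2}$ for every target. For every target with finitely many sign changes,*

$$\mathcal E_m=\Theta\big(m^{-\beta/2}\big)=\Theta\big(m^{-0.1909\ldots}\big).$$

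Both theorems are proved in Appendix 3.

The noise rate need not be known. A block remains a block when $\lambda$ increases, so the partition into maximal blocks only becomes coarser. Each block takes its majority label. Hence at most $m$ limit classifiers arise as $\lambda$ ranges over $(0,1)$. By Hoeffding's inequality, choosing among them on a validation set of size proportional to $m$ costs $O(\sqrt{\ln m/m})$. Selecting $\lambda$ on held-out data, as Jin and Zhang do, is therefore consistent for every target and every $0<\eta<1/2$.

### 3.3 Multi-Class Learning

We do not have an exact solution for $k\ge3$. We can still locate the overfitting threshold, provided that $\lambda$ is too small for a whole interval of the target to be given up.

**Theorem 5** *Let $k\ge2$. Let the target be piecewise constant, with all intervals of length at least $\pi$, and let $\lambda\le\pi/(4k)$.*

*(a) If $\lambda^2>\rho$, then $\mathcal E_m=O(1/m)$.*

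*(b) If $\lambda^2<\rho$, and $\lambda$ lies outside a countable set determined by $k$, $\eta$ and the target, then $\liminf_m\mathcal E_m>0$.*

At a fixed noise rate, the smoothing required thus decreases as $1/\sqrt{k-1}$. The range in (a) is non-empty only when the noise is small. The proof is in Appendix 4.

## 4 Examples

Table 1 applies Theorem 2, by hand, to the fourteen labels `++++-++++--+--`. Every iteration has edge at least $1/14$, yet the training error does not vanish when $\lambda\ge1/2$.

**Table 1** The limit classifier on a sample of fourteen examples

| Smoothing parameter | Limit predictions | Labels given up |
|---|---|---|
| $0<\lambda<1/2$ | `++++-++++--+--` | 0 |
| $1/2\le\lambda<1/\sqrt2$ | `+++++++++--+--` | 1 |
| $1/\sqrt2\le\lambda<1$ | `+++++++++-----` | 2 |

Next, consider two classes and the 20% noise rate used in the experiments of Jin and Zhang. The critical parameter is $\lambda=1/2$. At $\lambda=0.1$, Theorem 3 gives $\mathcal E_m\ge0.192$, close to the limiting value $0.2$ of the nearest neighbor rule. At $\lambda=0.6$, every target whose intervals are longer than $0.121$ is learned at rate $O(1/m)$, but a central interval of length about $0.04$ is lost.

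## 5 Conclusion

We have determined which labels MSmoothBoost fits when it is run forever with two classes and decision stumps on the line. The solution shows that there is exactly one universally consistent smoothing parameter, the square root of the noise odds, and it gives the order of the learning curve there. For small $\lambda$, the same square-root law marks the onset of overfitting with any number of classes. The critical case for three or more classes remains open, as does the behavior of stumps in several dimensions.

## Appendix 1 Proof of Theorem 1

*Proof* Let primes denote values after one iteration. The update multiplies the term of $r_i$ for class $y$ by $e^{-2\alpha h(x_i)f(y_i)}$ if $f(y)\ne f(y_i)$, and leaves it unchanged otherwise. Hence

$$\sum_i\frac{r_i'}{(1+\lambda r_i)^2}=Z\big(1-U+U\sqrt{1-\gamma^2}\big)\le Z\big(1-U\gamma^2/2\big).\tag{1}$$

The function $\lambda r/(1+\lambda r)$ is concave, with derivative $\lambda/(1+\lambda r)^2$. Therefore

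$$L'\le L-\lambda ZU\gamma^2/2,\tag{2}$$

which is essentially the descent inequality of Jin and Zhang.

A random code separates two given classes with probability at least $1/2$, so the conditional mean of $U_t$ is at least $1/2$. By (2), $\sum_t\mathbb EZ_t<\infty$, and thus $Z_t\to0$ almost surely. For $k=2$ we have $U_t=1$, and $Z_t\to0$ in every run.

Once $Z<1/4$, inequality (1) shows that $r_i\le1$ implies $r_i'\le(1+\lambda)^2Z<1$. So each $r_i$ is eventually always at most 1 or always greater than 1. Since $r_i/(1+\lambda r_i)^2\le Z\to0$, it tends to 0 or to $\infty$. The example is eventually classified correctly in the first case and incorrectly in the second. □

## Appendix 2 Proof of Theorem 2

*Proof* If a stump fits the sample, the extended labels consist of runs of length $m$. These runs are the maximal blocks, and the theorem holds. Assume from now on that no stump fits the sample.

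The two codes give the same update, so take $f(y)=y$. Let $F_t(i)=\Phi_t(+1,x_i)-\Phi_t(-1,x_i)$, extended by $F_t(i+m)=-F_t(i)$. The signed weight of index $i$ is $v_t(i)=v(y_i,F_t(i))$, where

$$v(y,F)=\frac{y\,e^{-yF}}{(1+\lambda e^{-yF})^2}.$$

Note that $v_t(i+m)=-v_t(i)$. With $g(F)=e^{-F}/(1+e^{-F})^2$, we have

$$\frac{v(+1,F)}{g(F)}=\Big(\frac{1+e^{-F}}{1+\lambda e^{-F}}\Big)^2,\qquad \frac{v(-1,F)}{g(F)}=-\Big(\frac{1+e^{-F}}{\lambda+e^{-F}}\Big)^2 .$$

Put $s_i=1$ if $y_i=+1$, and $s_i=-\theta$ if $y_i=-1$. Then

$$\frac{v(y_i,F)}{g(F)}>s_i\ \text{ for all }F,\qquad \lim_{F\to+\infty}\frac{v(y_i,F)}{g(F)}=s_i.\tag{3}$$

Extend each stump by $h(i+m)=-h(i)$. We say that it *rises at $j$* if $h(j)=-1$ and $h(j+1)=+1$, and *falls at $j$* in the opposite case. For each integer $j$ exactly one stump rises at $j$. Its edge is proportional to $K_j=\sum_{i\in(j,j+m]}v_t(i)$, and $K_j-K_l=2\sum_{i\in(j,l]}v_t(i)$ for $l>j$. So, if the stump selected for the weights $v_t$ rises at $j$, then

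$$\sum_{i\in(l',j]}v_t(i)\le0\le\sum_{i\in(j,l]}v_t(i)\qquad\text{for all }l'<j<l.\tag{4}$$

If it falls at $j$, both inequalities are reversed.

*Step 1: blocks are never cut.* Suppose that $F_t$ is constant on a positive block, as it is at $t=0$. By (3), every prefix and every suffix of the block has strictly positive signed weight. By (4), the selected stump neither rises nor falls inside the block. By induction, $F_t$ is constant on the block for all $t$. Negative blocks are symmetric.

By Theorem 1, each $F_t(i)$ tends to $+\infty$ or $-\infty$. Call a maximal run of indices with the same limit a *segment*. Segments have length at most $m$, and by Step 1 every block lies in a segment. It remains to show that each segment is a block of the corresponding sign.

Let $(a,b]$ be a segment with limit $+\infty$. Since $F_t(a+1)-F_t(a)\to\infty$, infinitely many selected stumps rise at $a$. Likewise, infinitely many fall at $b$.

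*Step 2: segments are never cut.* Suppose that some selected stump rises strictly between $a$ and $b$. Let $j$ be the smallest such position, and let the stump selected for the weights $v_{t_0}$ rise at $j$.

Only falls ever occur strictly between $a$ and $j$. So, for $t\ge t_0$, both $F_{t_0}$ and $F_t-F_{t_0}$ are non-increasing on $(a,j]$. Hence

$$c_t(i)=\frac{e^{-F_t(i)}}{g(F_{t_0}(i))}=e^{-(F_t(i)-F_{t_0}(i))}\big(1+e^{-F_{t_0}(i)}\big)^2$$

is positive and non-decreasing on $(a,j]$. By (3), for each $i\in(a,j]$,

$$\lim_{t\to\infty} e^{F_t(i)}v_t(i)=s_i<\frac{v_{t_0}(i)}{g(F_{t_0}(i))}.$$

Thus $v_t(i)<c_t(i)v_{t_0}(i)$ for all large $t$. Set $c_t(a)=0$ and sum by parts:

$$\sum_{i\in(a,j]}v_t(i)<\sum_{l\in(a,j]}\big(c_t(l)-c_t(l-1)\big)\sum_{i=l}^{j}v_{t_0}(i)\le0 .$$

The last inequality is (4) at time $t_0$. By (4) again, no stump can rise at $a$ for large $t$, which is a contradiction. Reversing the order of the sample shows in the same way that no selected stump falls inside the segment.

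*Step 3: segments are blocks.* By Step 2, $F_t$ is constant on $(a,b]$. Whenever the selected stump rises at $a$, every prefix has non-negative signed weight. Divide by $g(F_t)$ and let $t\to\infty$ along these iterations. By (3), every prefix has $\sum s_i\ge0$. The falls at $b$ give the same for every suffix. Hence $(a,b]$ is a positive block. Segments with limit $-\infty$ are symmetric. □

## Appendix 3 Proof of Theorems 3 and 4

Below, $c$ and $C$ are positive constants that may change from line to line. They depend at most on $\eta$, $\lambda$ and the target, and the constants in the lower bounds do not depend on the target.

Let $S_0=0$ and $S_j-S_{j-1}=s_j$. A window $(a,b]$ is a positive block exactly when $S_a\le S_j\le S_b$ for all $a\le j\le b$.

**Searching for a positive block.** Starting from a window $W$, we grow a window $(a,b]$ one index at a time. Let $\mathrm{lo}$ be the least value of $S$ on the initial range, including both endpoints, and at all later right endpoints. Let $\mathrm{hi}$ be the greatest value of $S$ on the initial range and at all later left endpoints. Put

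$$u=S_a-\mathrm{lo},\qquad z=\mathrm{hi}-S_b,\qquad R=\mathrm{hi}-\mathrm{lo}.$$

If $u>0$, decrease $a$ by one. Otherwise, if $z>0$, increase $b$ by one. Otherwise stop. Let $\tau$ be the number of moves.

Each move is forced: a positive block containing the current window must contain the next one. When the search stops, $S_a\le\mathrm{lo}$, while every earlier left endpoint had a value above $\mathrm{lo}$. So $S_a$ is the minimum on $[a,b]$, and likewise $S_b$ is the maximum. Therefore $\tau\le n$ if and only if a positive block of length at most $|W|+n$ contains $W$.

**Lemma 1** *Fix the labels in $W$, and let the other $s_i\in\{1,-\theta\}$ be independent with mean zero. For $n\ge1$,*

$$\Pr[\tau>n]\le C|W|^\beta n^{-\beta/2}.$$

*If $W$ consists of one negative label, then also $\Pr[\tau>n]\ge c\,n^{-\beta/2}$.*

*Proof* A left move that reveals the value $s$ replaces $u$ by $\tilde u=u-s$. If $\tilde u=R+d$ with $d>0$, which we call an overshoot, then $z$ and $R$ also increase by $d\le\theta$. A right move acts in the same way with $u$ and $z$ exchanged. At all times $-1<u,z\le R$. Define

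$$\phi(u,z,R)=(u+z)R^{\beta-1}-\beta uzR^{\beta-2}.$$

This function is symmetric in $u,z$ and affine in each. Since $\beta(2-\beta)=1-\beta$,

$$(\partial_z+\partial_R)\phi=R^{\beta-3}(R-u)\big(R-(1-\beta)z\big).\tag{5}$$

Consider the processes

$$X=\phi(u+1,z+1,R+1),\qquad Y=\phi(u,z,R+\theta),$$

stopped at $\tau$. Replacing $u$ by $\tilde u$ preserves the conditional mean of both. The additional change caused by an overshoot is an integral of (5), taken as $z$ and $R$ increase together by $\xi\in[0,d]$. The last factor in (5) is positive throughout. The middle factor is $\xi-d\le0$ for $X$, and $\theta+\xi-d\ge0$ for $Y$. Hence $X$ is a supermartingale and $Y$ is a submartingale.

*Upper bound.* We have $0\le X\le2(R+1)^\beta$. Immediately after $R$ increases, $u$ or $z$ equals $R$, and then $X\ge(R+1)^\beta$. Since $R_0\le\theta|W|$, the maximal inequality gives

$$\Pr\big[\sup_tR_t\ge r\big]\le C|W|^\beta r^{-\beta}\qquad(r>0).\tag{6}$$

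We may assume $R_0<\sqrt n$. Let $\tau'$ be the least of $\tau$, $n$, and the first time at which $R\ge\sqrt n$. The sum of the revealed values is the change in $S_b-S_a=R-u-z$, so its absolute value is at most $2R+2$. Wald's second identity and (6) give

$$\mathbb E\tau'\le C\,\mathbb E(R_{\tau'}+1)^2\le C|W|^\beta n^{1-\beta/2},$$

where we used $R_{\tau'}\le\sqrt n+\theta$. The upper bound follows from

$$\Pr[\tau>n]\le\Pr\big[\sup_tR_t\ge\sqrt n\big]+\mathbb E\tau'/n.$$

*Lower bound.* For one negative label, $Y_0=\phi(\theta,\theta,2\theta)>0$. Also $Y\le3(R+\theta)^\beta$ always, and $Y\le0$ once the search has stopped. By Hölder's inequality,

$$Y_0\le\mathbb EY_{\tau\wedge n}\le3\big(\mathbb E(R_{\tau\wedge n}+\theta)^2\big)^{\beta/2}\Pr[\tau>n]^{1-\beta/2}.$$

The endpoint values $S_a$ and $S_b$ are martingales with bounded increments. Doob's $L^2$ inequality and the upper bound therefore give

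$$\mathbb E(R_{\tau\wedge n}+\theta)^2\le C\big(1+\mathbb E[\tau\wedge n]\big)\le Cn^{1-\beta/2}.$$

Substituting this proves the lower bound. □

**The test point.** Let $x$ be a random test point. By symmetry, assume $y^*(x)=+1$. Condition on $x$ and the training instances, and shift the indices so that the instance nearest to $x$ has index 1. By Theorem 2, $x$ is misclassified exactly when the maximal block containing index 1 is negative.

Extend the true classes to all integers in the same way as the labels. In any window of length at most $m$, the labels are independent, and each differs from its true class with probability $\eta$. Put

$$A=1-\eta-\theta\eta,\qquad B=\theta(1-\eta)-\eta>0.$$

The mean of $s_i$ is $A$ at a truly positive index and $-B$ at a truly negative one. For the *mirror score* $n_--\theta n_+$, these two means are exchanged. The sign of $A$ is that of $\lambda^2-\rho$, and $\kappa=A/B$.

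Let $N$ be the largest $n$ such that $x$ has at least $n$ training instances on each side, and the nearest $n$ on each side have its true class. The rank of $x$ among all $m+1$ points is uniform. Counting ranks gives, for any step function $y'$ with $J$ jumps,

$$\Pr[N<n]\le(2n+1)\Pr_x[y^*(x)\ne y'(x)]+\frac{2n(J+1)}{m+1}.\tag{7}$$

Step functions approximate any measurable target, so $N\to\infty$ in probability. For a piecewise constant target, $\Pr[N<n]\le Cn/m$.

**Proof of Theorem 3(a).** A positive block containing index 1 ends at some $b\in[1,m]$ with $S_b\ge0$. So $x$ is misclassified if $S_1,\dots,S_m<0$. Each label is negative with probability at least $\eta$. This event therefore has probability at least $p_m$, its probability for a walk with independent steps of mean $A<0$.

By time reversal, $p_n$ is the probability that this walk reaches a strict new minimum at time $n$. Each new minimum lowers the record by at most $\theta$, so $\theta\sum_{j\le n}p_j\ge|A|n$ for all $n$. Since $p_n$ is non-increasing, every $p_m$ is at least $|A|/\theta=\eta-\lambda^2(1-\eta)$. □

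**Proof of the lower bound in Theorem 4.** Now $A=0$. With probability at least $\eta$, the label $y_1$ is negative. In that case run the search from $W=\{1\}$ for at most $m-1$ moves. If it has not stopped, no positive block contains index 1, and $x$ is misclassified.

Couple each newly revealed label $y_i$ with a label $y_i'\ge y_i$ that is negative with probability exactly $\eta$. Put $y_1'=-1$, and draw the remaining $y_i'$ independently. The sequence $y'$ satisfies the assumptions of Lemma 1. If the search on $y$ stops, its final window is also a positive block of $y'$. The lemma therefore gives $\mathcal E_m\ge c\,m^{-\beta/2}$. □

**Proof of Theorem 3(b) and of the upper bound in Theorem 4.** Again $A=0$. Fix $\delta\in(0,1)$. Sort all $m+1$ points, and extend their true classes with a sign change every $m+1$ positions. Call a point *isolated* if it lies in a window of length at most $m+1$ in which its true class has a share below $\delta$.

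The isolated points of one class can be covered by such windows with no position covered more than twice. These windows lie within $3(m+1)$ positions, so each class has at most $6\delta(m+1)$ isolated points. Hence $x$ is isolated with probability at most $12\delta$.

Suppose that $x$ is not isolated. If it is misclassified, some negative block $W$ containing index 1 lies in no positive block. There are $n$ candidate windows of each length $n\le m$. We distinguish two cases.

- Let $n\le N/2$. All indices of $W$ are truly positive, so $W$ is a negative block with probability at most $e^{-cn}$, by Hoeffding's inequality. The first $\lfloor N/2\rfloor$ moves of the search from $W$ also meet only truly positive indices. By Lemma 1, the search fails to stop within these moves with conditional probability at most $Cn^\beta N^{-\beta/2}$. These windows contribute at most $CN^{-\beta/2}$ in total.
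- Let $n>N/2$. Together with $x$, the indices of $W$ form a window of the extended sequence of $m+1$ points. So at least $\delta n-1$ of them are truly positive. The mirror score of $W$ has mean at most $-B(\delta n-1)$, and $W$ is a negative block with probability at most $Ce^{-c\delta^2n}$.

Altogether,

$$\mathcal E_m\le12\delta+\mathbb E\min\Big\{1,\ CN^{-\beta/2}+C\sum_{n>N/2}ne^{-c\delta^2n}\Big\},\tag{8}$$

with constants independent of $\delta$. Letting $m\to\infty$ and then $\delta\to0$ proves Theorem 3(b).

For a piecewise constant target, take $\delta=m^{-1/5}$. The sum in (8) is smaller than any power of $m$ when $N\ge\sqrt m$. By (7), $\Pr[N<\sqrt m]=O(m^{-1/2})$ and $\mathbb E\min\{1,N^{-\beta/2}\}=O(m^{-\beta/2})$. Since $1/5>\beta/2$, the upper bound follows. □

**Proof of Theorem 3(c).** Now $A>0$. Suppose first that all intervals of the target are longer than $\kappa$. For some $\kappa'>\kappa$, each of them contains at least $\kappa'm$ instances, except with probability $Ce^{-cm}$.

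Let $I$ be the maximal interval of constant class that contains $x$. A window of length at most $m$ containing all instances in $I$ has mean mirror score at most $(A-B\kappa')m$, which is negative. So no negative block contains all these instances, except with probability $Ce^{-cm}$.

Let $n=\lfloor N/3\rfloor$, and assume $n\ge1$. On $[-2n,2n]$ the walk has positive drift. Except with probability $Ce^{-cn}$, its minimum on this range is attained at a position at most $-n$, and its maximum at a position at least $n$. A positive block then contains $(-n,n]$, and so does the maximal block containing index 1.

If this maximal block is negative, one of its ends lies in $I$. It then has a suffix $(0,b]$ or a prefix $(a,0]$ of length at least $n$ that is truly positive throughout and has non-negative mirror score. This has probability at most $Ce^{-cn}$. Hence, by (7),

$$\mathcal E_m\le C\,\mathbb Ee^{-cN}+Ce^{-cm}=O(1/m).$$

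For the second target, return to the original indices. The path $\xi\mapsto S_{\lfloor\xi m\rfloor}/m$ converges uniformly in probability to a piecewise linear function. This function rises by $A(1-\kappa/3)/2$, falls by $B\kappa/3=A/3$, and rises again by the first amount. Since $\kappa<1$, its unique minimum is at 0 and its unique maximum is at 1.

So, with probability tending to one, a positive block contains all but $o(m)$ of the sample. It has more than $m/2$ positive labels, and hence lies in no negative block. The limit classifier is positive outside a set of measure $o(1)$, and $\mathcal E_m\to\kappa/3$. □

## Appendix 4 Proof of Theorem 5

The probability that some stump fits some coding of the noisy sample is exponentially small in $m$, and we disregard this event.

Write $q_y(x)=e^{\Phi(y,x)}/\sum_{y'}e^{\Phi(y',x)}$ and $d(q)=\lambda+(1-\lambda)q$. Then $w(i,y)=q_{y_i}q_y/d(q_{y_i})^2$. The initial loss is less than $\lambda km$, so by (2),

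$$L_t<\pi m/4\qquad\text{for all }t.\tag{9}$$

We also use the implications

$$\sigma_i\le\tfrac12\ \Longrightarrow\ q_{y_i}\ge\frac{\lambda}{1+\lambda}\ \Longrightarrow\ q_{y_i}\ge d(q_{y_i})^2.\tag{10}$$

The second holds because $q-d(q)^2$ is concave, vanishes at $q=1$, and is non-negative at $q=\lambda/(1+\lambda)$ when $\lambda\le1/3$.

**Proof of (a).** Here $\eta<k\lambda^2<1/4$. Fix an interval of the target, with true class $o$. Call a window of its examples a *core* if every prefix and every suffix satisfies $n_o\ge\theta n_y$ for all $y\ne o$, where $n_y$ counts the labels $y$.

Scan the labels from the left end of the interval, and restart the counts after each violation of these inequalities. Each count $n_o-\theta n_y$ has positive drift, since $\lambda^2>\rho$. So an attempt has a positive probability of never failing, and the length of a failed attempt has an exponential tail. The number of skipped examples therefore has an exponential tail. The same holds from the right end.

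We obtain a core that omits $O(1)$ examples in expectation. Except with probability $Ce^{-cm}$, it contains at least $\pi m/2$ labels $o$.

Suppose that $\Phi_t$ is constant on the core, as it is at $t=0$. By (9), its examples with label $o$ have $\sigma_i\le1/2$, so (10) applies. Take any code, and assume by symmetry that $f(o)=+1$. Let $Q=\sum_{f(y)=-1}q_y$. Since $d\ge\lambda$, the signed weight of any prefix or suffix is at least

$$n_oQ-\theta(1-Q)\sum_{f(y)=-1}n_yq_y\ \ge\ n_oQ^2>0.$$

As in Step 1 of Appendix 2, the selected stump does not cut the core. By induction, $\Phi_t$ is constant on the core, and its labels $o$ have $\sigma_i\le1/2$, for all $t$. By Theorem 1, the whole span of the core is eventually classified as $o$.

Given the number of examples in the interval, their positions are independent of their labels. So the part of the interval outside this span has expected length $O(1/m)$. □

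**Proof of (b).** It suffices to find $T$ and $\delta>0$ such that, for all large $m$,

$$\Pr[L_T\le(\eta-\delta)m]\ge1/2.\tag{11}$$

Indeed, the sample has $(\eta+o(1))m$ wrong labels. On the event in (11), Theorem 1 shows that at least $\delta m/2$ of them are eventually fitted. Their nearest-neighbor cells are misclassified, apart from a bounded number that meet two intervals. The expected fraction of cells shorter than $\xi/m$ is $O(\xi)$. Markov's inequality, with a small fixed $\xi$, then gives $\liminf_m\mathcal E_m>0$.

If $\eta\ge1/4$, then (11) holds with $T=0$. So let $\eta<1/4$. We compare the algorithm with *population runs*, in which sums over examples are replaced by expectations.

On an interval with class $o$, label probabilities $p_y$ and a constant vector $q$, put $G_y=p_y/d(q_y)^2$. The loss and the signed weight per unit length are

$$\ell(q)=\sum_yp_y\frac{\lambda(1-q_y)}{d(q_y)},\qquad V(q,f)=\sum_{f(y)=+1}\ \sum_{f(y')=-1}q_yq_{y'}(G_y-G_{y'}).$$

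The function $\ell$ is strictly convex, with $\partial\ell/\partial q_y=-\lambda G_y$. It equals $\eta$ at the vertex $e_o$ of the simplex.

*Step 1: the sample run follows a population run.* Fix a finite sequence of codes and of stumps with thresholds at ends of intervals, and compute each $\alpha$ by its population formula. Each resulting value $V(q,f)$ is a real-analytic function of $\lambda>0$. At $\lambda=1$ it equals

$$\pm(1-\eta)(1-\rho)\,q_o\sum_{f(y)\ne f(o)}q_y\ \ne\ 0.$$

There are countably many such functions, so we may exclude all their zeros.

For any remaining $\lambda$, the cumulative signed weight is strictly monotone on each interval. By induction, every optimal population stump has its threshold at an end of an interval. For a given code sequence, the population runs thus form a finitely branching tree.

The weights are bounded, so the law of large numbers applies uniformly to the cumulative signed weights. Induction on the iteration now gives the following for each fixed $T$. With probability tending to one, the first $T$ thresholds, step sizes and values $L_t/m$ of the sample run are within $o(1)$ of those of some population run with the same codes.

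*Step 2: every population run reaches a loss below $\eta$.* Almost surely, the $k$ one-against-all codes appear consecutively infinitely often. Fix such a code sequence, and suppose that some population run has loss at least $\eta$ forever. As in (9) and (10), on every interval $q_o\ge\lambda/(1+\lambda)$ and $q_o\ge d(q_o)^2$.

By (2), $ZU\gamma^2\to0$. Since $Z$ is bounded, $ZU\gamma\to0$. This has two consequences.

- The two stumps at the ends of an interval show that $ZU\gamma\ge\pi|V(q_t,f_t)|$. Hence $V(q_t,f_t)\to0$ on every interval.
- The update factors have total weighted distance from 1 equal to
$$ZU\big(\epsilon(e^{2\alpha}-1)+(1-\epsilon)(1-e^{-2\alpha})\big)=ZU\gamma.$$
The factor multiplying $q_y/q_o$ on an interval has weight at least $\pi(1-\eta)q_y$. Hence $q_{t+1}-q_t\to0$.

Take a limit point of the state along the times at which the one-against-all codes begin, and let $\bar q$ be its vector on some interval. Then $V(\bar q,f)=0$ for each of these codes, so $G_y$ is constant on the support of $\bar q$. Therefore $\bar q$ minimizes $\ell$ on a face of the simplex that contains $e_o$. It follows that $\ell(\bar q)\le\eta$, with equality only if $\bar q=e_o$.

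Since the total loss is at least $\eta$, we must have $\bar q=e_o$ on every interval. But at $e_o$,

$$G_y=(1-\eta)\rho/\lambda^2>1-\eta=G_o\qquad(y\ne o).$$

So $\ell<\eta$ at all other points of the simplex near $e_o$. The vectors $q_t$ are interior points, and hence the loss is below $\eta$ at some finite time. This is a contradiction.

By König's lemma, for almost every code sequence there are $T$ and $\delta>0$ such that all population runs have loss at most $\eta-2\delta$ at time $T$. Choose fixed $T$ and $\delta$ that work with probability at least $3/4$. Step 1 then gives (11). □

## References

Bartlett, P., & Traskin, M. (2007). AdaBoost is consistent. *Journal of Machine Learning Research*, *8*, 2347–2368.

Bickel, P., & Ritov, Y. (2008). Response to Mease and Wyner: and yet it overfits. *Journal of Machine Learning Research*, *9*, 181–186.

Cheliotis, D. (2005). Diffusion in random environment and the renewal theorem. *Annals of Probability*, *33*(5). arXiv:math/0310306.

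Devulder, A. (2016). Persistence of some additive functionals of Sinai's walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *52*(3). arXiv:1402.2267.

Diakonikolas, I., Impagliazzo, R., Kane, D., Lei, R., Sorrell, J., & Tzamos, C. (2021). Boosting in the presence of Massart noise. In *Conference on learning theory*. arXiv:2106.07779.

Freund, Y. (2001). An adaptive version of the boost by majority algorithm. *Machine Learning*, *43*, 293–318.

Jiang, W. (2000). Does boosting overfit: views from an exact solution. Technical report, Department of Statistics, Northwestern University.

Jiang, W. (2004). Process consistency for AdaBoost. *Annals of Statistics*, *32*(1), 13–29.

Jin, R., & Zhang, J. (2007). Multi-class learning by smoothed boosting. *Machine Learning*, *67*, 207–227.

Kalai, A., & Servedio, R. (2005). Boosting in the presence of noise. *Journal of Computer and System Sciences*, *71*(3), 266–290.

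Le Doussal, P., Monthus, C., & Fisher, D. (1999). Random walkers in one-dimensional random environments: exact renormalization group analysis. *Physical Review E*, *59*, 4795–4840.

Long, P., & Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*, 287–304.

Lugosi, G., & Vayatis, N. (2004). On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, *32*(1), 30–55.

Mason, L., Baxter, J., Bartlett, P., & Frean, M. (2000). Boosting algorithms as gradient descent. In *Advances in neural information processing systems 12*.

Mease, D., & Wyner, A. (2008). Evidence contrary to the statistical view of boosting. *Journal of Machine Learning Research*, *9*, 131–156.

Rosset, S., Zhu, J., & Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, *5*, 941–973.

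Rudin, C., Daubechies, I., & Schapire, R. (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, *5*, 1557–1595.

Ruzzo, W., & Tompa, M. (1999). A linear time algorithm for finding all maximal scoring subsequences. In *Proceedings of the seventh international conference on intelligent systems for molecular biology* (pp. 234–241).

Schapire, R. (1997). Using output codes to boost multiclass learning problems. In *Proceedings of the fourteenth international conference on machine learning* (pp. 313–321).

Telgarsky, M. (2013). Margins, shrinkage, and boosting. In *Proceedings of the thirtieth international conference on machine learning*.

Wang, E. Y. (2026). Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055.

Zhang, T., & Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Annals of Statistics*, *33*(4), 1538–1579.
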